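\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A short convergence proof for Online Stochastic DCA\\ with an application to Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online stochastic DCA minimizes a difference of two nonsmooth convex expectations, using a fresh batch of samples at each iteration. Le Thi, Luu and Pham Dinh proved that, almost surely, its objective values converge, its steps are square summable and its limit points are critical. Their proof relies on martingale theory and Fenchel duality. We give an elementary proof of the full theorem that uses neither. The sampling errors are summable on almost every path, and on such a path all three conclusions follow from one pair of subgradient inequalities. The same argument weakens the strong convexity hypothesis. It also allows batches of size $k^{1+\eta}$, in place of more than $k^2$, when the sampled first component is Lipschitz and strongly convex, and for the expected problem of Principal Component Analysis.
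\end{abstract}

\section{Introduction}

This paper concerns the stochastic DC (Difference of Convex functions) program
\begin{equation}\label{eq:problem}
\min_{w\in S}\{F(w)=G(w)-H(w)\},\qquad G(w)=\E\, g(w,Z),\quad H(w)=\E\, h(w,Z).
\end{equation}
Here $S\subset\R^m$ is nonempty, convex and compact, $Z$ is a random vector in $\R^n$, and $g,h$ are convex in $w$. Both components may be nonsmooth, and the law of $Z$ is accessible only through samples.

The DC Algorithm (DCA) \cite{PL97,LP18} has been adapted to random data in several ways. One line of work treats finite sums \cite{LLPT,LLLP}. A second handles \eqref{eq:problem} by aggregating all past samples \cite{LHPL}. A third obtains complexity bounds through variance reduction or momentum, under smoothness assumptions \cite{NYST,CJ}. The fourth, which is our subject, builds each subproblem from a fresh batch alone. For the general problem \eqref{eq:problem}, this is the online stochastic DCA (osDCA) of Le Thi, Luu and Pham Dinh \cite{LLP}. Ye, Cui and Wang \cite{YCW} later studied a related scheme with adaptive sample sizes and time-varying distributions.

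The main result of \cite{LLP} is Theorem~\ref{thm:main} below. The original proof, the only one we know of, gives a separate argument for each of its three conclusions. Convergence of the objective values comes from a conditional drift estimate and a semimartingale convergence theorem. Square summability of the steps comes from a second descent estimate and dominated convergence. Criticality is obtained through duality, by following the dual objective values and comparing the conjugate of $G$ with those of its sample averages.

In deterministic optimization, DCA is known to tolerate errors, and the works closest to our argument are of this kind. Le Thi, Le, Phan and Tran \cite[Theorem 2]{LLPT} allow summable errors in a finite-sum scheme with strongly convex second components. Khanh, Khoa, Mordukhovich, Tran and Vo \cite[Lemma 3.4 and Theorem 3.5]{KKMTV} study an inexact DCA in which an inner loop keeps each error below a multiple of the squared step. They evaluate approximate subgradient inequalities at a midpoint, and later pass to the limit in them. We use both devices, although the theorems of these two papers do not apply to osDCA as stated. Regarding a method with growing batches as a deterministic method with errors is also a familiar idea; see, e.g., \cite{FS}.

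\emph{Paper's contribution.} We prove Theorem~\ref{thm:main} by taking expectations of the sampling errors only, and never of the descent inequality. Once these errors are known to be almost surely summable, the rest is deterministic. A single monotone sequence gives the first two conclusions together, and lower semicontinuity gives the third. This removes the conditional drift estimate, the semimartingale theorem, the second descent estimate, dominated convergence and all conjugate functions. We retain from \cite{LLP} two standard estimates, the variance of a sample mean and symmetrization, and include their proofs. No result of the papers above is invoked.

The deterministic part needs only $G+H$ to be strongly convex, and it covers the two other schemes of \cite{LLP} without change. It also accepts any other bound on the sampling errors. We use this to lower the required batch sizes in two cases, a question raised in the conclusion of \cite{LLP}.

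\section{Preliminaries}

\subsection{Notions from DC programming}

For a proper convex function $\theta:\R^m\to\R\cup\{+\infty\}$, we write $y\in\partial\theta(x)$ if $\theta(w)\ge\theta(x)+\langle y,w-x\rangle$ for all $w$. A point $x$ is \emph{critical} for $G-H$ if $\partial G(x)\cap\partial H(x)\neq\emptyset$. From a point $x$, one step of DCA picks $y\in\partial H(x)$ and moves to a minimizer of $G-\langle y,\cdot\rangle$.

We call $\theta$ \emph{$\rho$-convex} if $\theta-\frac{\rho}{2}\|\cdot\|^2$ is convex, and \emph{strongly convex} if this holds for some $\rho>0$. The supremum of all such $\rho\geq 0$ is denoted by $\rho(\theta)$. By the parallelogram law, a $\rho$-convex function satisfies
\begin{equation}\label{eq:mid}
2\theta\Big(\frac{x+y}{2}\Big)\le\theta(x)+\theta(y)-\frac{\rho}{4}\|x-y\|^2 .
\end{equation}

\subsection{Notions from probability theory}

Let $\Xi$ be the support of the law of $Z$, and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, independent of everything else. The \emph{Rademacher average} of $g$ is
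\[
R_l(g,\Xi)=\sup_{z_1,\dots,z_l\in\Xi}\ \E\sup_{w\in S}\Big|\frac1l\sum_{i=1}^l\sigma_i\,g(w,z_i)\Big| .
\]

The random suprema over $S$ that appear below are measurable. Indeed, they involve only linear combinations of lower semicontinuous convex functions that are finite on $S$. Such functions are continuous on the relative interior of $S$ and along every segment in $S$. Each supremum may therefore be restricted to a fixed countable dense subset of the relative interior.

\subsection{Online Stochastic DCA for problem \eqref{eq:problem}}

\subsubsection{Problem setting}

The setting and the assumptions are those of \cite{LLP}. The functions $g,h$ are Borel, finite on $S\times\Xi$ and equal to $+\infty$ elsewhere. For each $z\in\Xi$ they are convex and lower semicontinuous in $w$. For each $w\in S$ the variables $g(w,Z)$ and $h(w,Z)$ are integrable. The convex functions $G$ and $H$, whose domain is $S$, are lower semicontinuous.

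\begin{assumption}\label{as:1}\leavevmode
\begin{itemize}
\item[(i)] The set $\partial_w h(w,z)$ is nonempty for every $(w,z)\in S\times\Xi$.
\item[(ii)] $\rho(H)+\inf_{z\in\Xi}\rho(g(\cdot,z))>0$.
\item[(iii)] There are Borel maps $\tau,\tilde\tau$ with $\tau(w,z)\in\partial_w h(w,z)$ and $\|\tau(w,z)\|\le\tilde\tau(z)$ on $S\times\Xi$, and $M:=(\E\,\tilde\tau(Z)^2)^{1/2}<\infty$.
\item[(iv)] $F$ is bounded on $S$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:2}\leavevmode
\begin{itemize}
\item[(i)] $|g(w,z)|\le\tilde g(z)$ on $S\times\Xi$, for some Borel $\tilde g$ with $\tilde g(Z)$ integrable.
\item[(ii)] There are $N_g,\alpha>0$ such that $R_l(g,\Xi)\le N_g\,l^{-\alpha}$ for all $l\geq1$.
\end{itemize}
\end{assumption}

Expectation preserves $\rho$-convexity, so Assumption~\ref{as:1}(ii) implies that $G+H$ is strongly convex. We use that assumption in no other way.

\subsubsection{The schemes and their convergence}

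Algorithm~\ref{alg} is the basic scheme of \cite{LLP}. As there, the iterates are understood to be random vectors, and we work on the almost sure event that all samples lie in $\Xi$.

\begin{algorithm}[H]
\caption{Online Stochastic DCA \cite{LLP}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} a point $w^0\in S$ and positive integers $n_0,n_1,\dots$
\For{$k=0,1,2,\dots$}
\State 1. Take independent copies $Z_{k,1},\dots,Z_{k,n_k}$ of $Z$, independent of the past.
\State 2. Put $t^k=\frac1{n_k}\sum_{i}\tau(w^k,Z_{k,i})$.
\State 3. Let $w^{k+1}$ minimize $G_k-\langle t^k,\cdot\rangle$ over $S$, where $G_k=\frac1{n_k}\sum_i g(\cdot,Z_{k,i})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 1]{LLP}}]\label{thm:main}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold and that $\sum_k n_k^{-\beta}<\infty$, where $\beta=\min\{\alpha,1\}$. Then there is an event $\mathcal L$ of probability one on which the iterates of Algorithm~\ref{alg} have the following properties.
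\begin{enumerate}
\item $F(w^k)$ converges, and its limit $F^\infty$ is an integrable random variable.
\item $\sum_k\|w^{k+1}-w^k\|^2<\infty$.
\item All limit points of $\{w^k\}$ are critical for $F=G-H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\nu(w)=\E\,\tau(w,Z)$, $\nu^k=\nu(w^k)$ and $\varepsilon_k=2\sup_S|G_k-G|$. Then $\|\nu^k\|\le M$, and for all $w\in S$,
\begin{align}
G(w)&\ge G(w^{k+1})+\langle t^k,w-w^{k+1}\rangle-\varepsilon_k,\label{eq:G}\\
H(w)&\ge H(w^k)+\langle\nu^k,w-w^k\rangle.\label{eq:H}
\end{align}
Inequality \eqref{eq:G} is the minimality of $w^{k+1}$, with $G_k$ replaced by $G$ at the cost $\varepsilon_k$. Inequality \eqref{eq:H} is the subgradient inequality for $\tau(w^k,z)$, integrated in $z$.

\emph{Step 1: the errors are summable.} Given $w^k$, the vector $t^k$ is the average of $n_k$ independent vectors with mean $\nu^k$ and second moment at most $M^2$. Variances add, so $\E\|t^k-\nu^k\|^2\le M^2/n_k$. Next, let $(Z'_i)$ be an independent copy of the $k$-th batch and put $D_i=g(\cdot,Z_{k,i})-g(\cdot,Z'_i)$. Then
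\[
\E\sup_S|G_k-G|\le\E\sup_S\Big|\frac1{n_k}\sum_iD_i\Big|=\E\sup_S\Big|\frac1{n_k}\sum_i\sigma_iD_i\Big|\le2R_{n_k}(g,\Xi).
\]
The first relation is Jensen's inequality. The second holds because exchanging $Z_{k,i}$ and $Z'_i$ changes the sign of $D_i$, and the third is the triangle inequality. (This is the classical symmetrization argument; see \cite{BBL}.) Thus $\E(\varepsilon_k+\|t^k-\nu^k\|^2)\le(4N_g+M^2)n_k^{-\beta}$. A nonnegative series with finite expectation converges almost surely, so the event $\mathcal L$ on which
\begin{equation}\label{eq:sum}
\sum_k\big(\varepsilon_k+\|t^k-\nu^k\|^2\big)<\infty
\end{equation}
has probability one. Fix an outcome in $\mathcal L$.

\emph{Step 2: conclusions 1 and 2.} Choose $\rho>0$ such that $G+H$ is $\rho$-convex, and put $d^k=w^{k+1}-w^k$. Add \eqref{eq:G} and \eqref{eq:H} at $w=(w^k+w^{k+1})/2$, multiply by two, and apply \eqref{eq:mid} to $G+H$:
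\[
2G(w^{k+1})+2H(w^k)-\langle t^k-\nu^k,d^k\rangle-2\varepsilon_k\le(G+H)(w^k)+(G+H)(w^{k+1})-\frac\rho4\|d^k\|^2 .
\]
Since $\langle a,b\rangle\le\frac2\rho\|a\|^2+\frac\rho8\|b\|^2$, this gives
\[
F(w^{k+1})+\frac\rho8\|d^k\|^2\le F(w^k)+\delta_k,\qquad\text{where }\ \delta_k=2\varepsilon_k+\frac2\rho\|t^k-\nu^k\|^2 .
\]
By \eqref{eq:sum}, the numbers $V_k=F(w^k)+\sum_{j\ge k}\delta_j$ are finite. They are bounded below, and $V_k-V_{k+1}\ge\frac\rho8\|d^k\|^2$. Hence $V_k$ converges and $\sum_k\|d^k\|^2<\infty$. The tails $\sum_{j\geq k}\delta_j$ tend to zero, so $F(w^k)$ converges too. Its limit is bounded by $\sup_S|F|$ and is therefore integrable.

\emph{Step 3: conclusion 3.} Let $w^*$ be a limit point of $\{w^k\}$. Since $\{\nu^k\}$ is bounded, there is a subsequence along which $w^k\to w^*$ and $\nu^k\to\nu^*$ for some $\nu^*$. Along it, $w^{k+1}\to w^*$ by Step 2, while $t^k\to\nu^*$ and $\varepsilon_k\to0$ by \eqref{eq:sum}. As $G$ and $H$ are lower semicontinuous, taking lower limits in \eqref{eq:G} and \eqref{eq:H} gives $\nu^*\in\partial G(w^*)\cap\partial H(w^*)$.
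\end{proof}

\begin{remark}\label{rem:general}
(i) Assumptions~\ref{as:1}(i) and~\ref{as:2}(i) were not used, and Assumption~\ref{as:1}(ii) can be replaced by strong convexity of $G+H$. The latter condition is strictly weaker, as $G(w)=\max\{w,0\}^2$ and $H(w)=\min\{w,0\}^2$ on $[-1,1]$ show.

(ii) Steps 2 and 3 do not depend on how $t^k$, $\nu^k$ and $\varepsilon_k$ were defined. Suppose that $F$ is bounded on $S$ and $G+H$ is strongly convex. Then conclusions 1--3 hold for any random sequence $\{w^k\}\subset S$ that almost surely satisfies \eqref{eq:G}--\eqref{eq:sum} with some vectors $t^k$, some bounded sequence $\{\nu^k\}$ and some $\varepsilon_k\ge0$.
\end{remark}

The rest of the paper draws consequences from Remark~\ref{rem:general}(ii).

\paragraph*{One component is available exactly}

The following statement contains Theorems 2 and 3 of \cite{LLP}.

\begin{theorem}\label{thm:exact}
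Let $F$ be bounded on $S$ and let $G+H$ be strongly convex. Conclusions 1--3 hold for each of the following variants of Algorithm~\ref{alg}.
\begin{itemize}
\item[(a)] The subproblem uses $G$ in place of $G_k$, Assumption~\ref{as:1}(iii) holds, and $\sum_kn_k^{-1}<\infty$.
\item[(b)] The vectors $t^k$ are chosen in $\partial H(w^k)$ and form a bounded sequence, Assumption~\ref{as:2}(ii) holds, and $\sum_kn_k^{-\alpha}<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\varepsilon_k=0$ in case (a) and $\nu^k=t^k$ in case (b). Then \eqref{eq:G} and \eqref{eq:H} hold, and the bound of Step 1 on the remaining error gives \eqref{eq:sum}.
\end{proof}

\paragraph*{The first component is Lipschitz and strongly convex}

Taking $z_1=\dots=z_l$ in the definition of $R_l$ shows that $\alpha\le1/2$ unless $g$ vanishes on $S\times\Xi$, because $\E|\sigma_1+\dots+\sigma_l|$ has order $\sqrt l$. Outside that case, Theorem~\ref{thm:main} covers $n_k=\lceil k^p\rceil$ only if $p>2$. The next result allows every $p>1$. In place of symmetrization it uses the stability argument of Bousquet and Elisseeff \cite{BE} and of Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{SSSS}. Deng and Gao \cite{DG} used this argument for minibatch subproblems in weakly convex optimization.

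\begin{theorem}\label{thm:lip}
Let Assumptions~\ref{as:1}(iii) and~\ref{as:1}(iv) hold. Suppose that for every $z\in\Xi$ the function $g(\cdot,z)$ is $\mu$-convex and $\kappa(z)$-Lipschitz on $S$, where $\mu>0$, $\kappa$ is Borel and $\E\,\kappa(Z)^2<\infty$. If $\sum_kn_k^{-1}<\infty$, then conclusions 1--3 hold for Algorithm~\ref{alg}.
\end{theorem}

\begin{proof}
Fix $k$, condition on $w^k$, and write $Z_i=Z_{k,i}$ and $\ell=\kappa+\tilde\tau$. The function $f(w,z)=g(w,z)-\langle\tau(w^k,z),w\rangle$ is $\mu$-convex and $\ell(z)$-Lipschitz in $w\in S$. In particular $\sup_S|f(\cdot,Z)|$ is integrable. The mean of $f(\cdot,Z)$ is $\varphi=G-\langle\nu^k,\cdot\rangle$, and $x=w^{k+1}$ is the unique minimizer of $\Phi=\frac1{n_k}\sum_if(\cdot,Z_i)$.

Let $x^i$ be the minimizer obtained when $Z_i$ is replaced by an independent copy $Z'$. A $\mu$-convex function exceeds its minimum by at least $\mu/2$ times the squared distance to its minimizer. Adding this inequality for the two sample averages gives
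\[
n_k\mu\|x-x^i\|^2\le A_i:=f(x^i,Z_i)-f(x,Z_i)+f(x,Z')-f(x^i,Z')\le(\ell(Z_i)+\ell(Z'))\|x-x^i\| .
\]
Hence $A_i\le(\ell(Z_i)+\ell(Z'))^2/(\mu n_k)$. Exchanging $Z_i$ and $Z'$ exchanges $x$ and $x^i$, and $Z'$ is independent of $x$. Therefore $\E A_i=2\,\E[\varphi(x)-f(x,Z_i)]$. Averaging over $i$ and using $\E\,\Phi(x)\le\min_S\varphi$, we find
\[
\E\big[\varphi(w^{k+1})-\min_S\varphi\big]\le\E[\varphi(x)-\Phi(x)]\le\frac{2\,\E\,\ell(Z)^2}{\mu\,n_k}.
\]
The right side does not depend on $w^k$. So the nonnegative numbers $\varepsilon_k=\varphi(w^{k+1})-\min_S\varphi$ are almost surely summable. With this choice of $\varepsilon_k$, inequality \eqref{eq:G} holds with $\nu^k$ in place of $t^k$. Inequality \eqref{eq:H} is unchanged, and Remark~\ref{rem:general}(ii) applies.
\end{proof}

\begin{remark}
For Lipschitz $g$, strong convexity can be arranged by the usual addition of $\frac\mu2\|w\|^2$ to both $g$ and $h$ \cite{PL97}. This changes the iterates, but it changes neither $F$ nor the critical points.
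\end{remark}

\section{Application: the Expected PCA}

Let $S$ be the unit ball and let $Z\in\R^m$ satisfy $\|Z\|=1$. The expected problem of Principal Component Analysis (PCA) is to maximize $\E\langle w,Z\rangle^2$ over $S$. Two schemes for it are given in \cite{LLP}. The first has a deterministic $g$ and falls under Theorem~\ref{thm:exact}(a). The second, osDCA-2, is Algorithm~\ref{alg} with
\[
g(w,z)=\frac L2\|w\|^2-\frac12\langle w,z\rangle^2,\qquad h(w,z)=\frac L2\|w\|^2+\frac12\langle w,z\rangle^2,\qquad L\ge1,
\]
and $\tau(w,z)=Lw+\langle w,z\rangle z$. Its analysis in \cite{LLP} requires $\sum_kn_k^{-\alpha}<\infty$ for some $\alpha<1/2$, and the experiments there use $n_k=k^3$ and $L=1$. Smaller batches suffice, even for $L=1$, where $g(\cdot,z)$ is not strongly convex.

\begin{theorem}
If $\sum_kn_k^{-1}<\infty$, then conclusions 1--3 hold for osDCA-2 with exactly solved subproblems.
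\end{theorem}

\begin{proof}
Put $C=\E\,ZZ^\top$ and $C_k=\frac1{n_k}\sum_iZ_{k,i}Z_{k,i}^\top$, so that $t^k=(LI+C_k)w^k$ and $\nu^k=(LI+C)w^k$. The optimality condition of the subproblem reads $\langle(LI-C_k)w^{k+1}-t^k,w-w^{k+1}\rangle\ge0$ for $w\in S$. Together with the convexity of $G$, it gives
\[
G(w)-G(w^{k+1})\ge\langle(LI-C)w^{k+1},w-w^{k+1}\rangle\ge\langle s^k,w-w^{k+1}\rangle,
\]
where $s^k=t^k+(C_k-C)w^{k+1}$. This is \eqref{eq:G} with $\varepsilon_k=0$ and $s^k$ in place of $t^k$. Moreover $s^k-\nu^k=(C_k-C)(w^k+w^{k+1})$. Since $ZZ^\top$ has Frobenius norm one,
\[
\E\|s^k-\nu^k\|^2\le4\,\E\|C_k-C\|_{\mathrm F}^2\le4/n_k ,
\]
which gives \eqref{eq:sum} almost surely. Finally, $F$ is bounded and $G+H=L\|\cdot\|^2$ on $S$, so Remark~\ref{rem:general}(ii) applies.
\end{proof}

\section{Conclusion}

On almost every sample path, online stochastic DCA is a DCA with summable errors. Its convergence theorem follows by using the two inequalities \eqref{eq:G} and \eqref{eq:H} twice: at the midpoint of a step, and along a convergent subsequence. Probability enters only in the verification of \eqref{eq:sum}, so a better bound on the sampling errors directly gives a weaker condition on the batch sizes. We obtained the condition $\sum_kn_k^{-1}<\infty$ in this way for Lipschitz, strongly convex first components and for the expected PCA. We do not know whether it suffices under Assumptions~\ref{as:1} and~\ref{as:2} alone.

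\end{document}
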